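\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{On the absence of jumps in bimodal flow matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flow matching learns a velocity field that carries a prior distribution to a target. The main theorem of Sha's \emph{On the continuity of flows} (arXiv:2512.12821) asserts that, for a Gaussian prior and a well-separated mixture of two Gaussians, the optimal field is discontinuous across a hyperplane. We cannot give a simpler proof of that theorem, because it is false: the field is continuous at every time and for every choice of parameters that the theorem allows. We give a short disproof and locate the incorrect step. We then prove a corrected statement for the same distributions. Every Lipschitz field that performs the transport has total expansion rate at least $\|\mu_1-\mu_2\|^2/(8\sigma_1^2)+\log(\sigma_1/\sigma_0)$, and the flow matching field attains this value. The lower bound is a form of a result of Salmona et al. Our proof is self-contained and replaces their use of the Gaussian isoperimetric inequality by the elementary rotation argument of Maurey and Pisier.
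\end{abstract}

\section{Introduction}

In flow matching \cite{lipman}, a velocity field is fitted by least squares to the velocities of straight paths joining prior samples to target samples. Integrating the optimal field $v_t^*$ transports the prior $p_0$ to the target $p_1$. Sha \cite{sha} studies the regularity of this field for the following distributions on $\R^d$:
\begin{equation}\label{eq:pair}
p_0=\N(0,\sigma_0^2I),\qquad
p_1=\tfrac12\N(\mu_1,\sigma_1^2I)+\tfrac12\N(\mu_2,\sigma_1^2I).
\end{equation}

\medskip\noindent
\textbf{Claim (\cite[Theorem 1]{sha}).}
If the mixture is symmetric and $\|\mu_1-\mu_2\|>4\max(\sigma_0,\sigma_1)$, then $v_t^*$ is discontinuous along $\{x:\langle x,\mu_1-\mu_2\rangle=0\}$ for $t\in(0,1)$.

\medskip
\textbf{The Claim fails for every choice of parameters and every time.} This paper therefore gives a disproof and a correction in place of a new proof. The failure can also be deduced from earlier regularity results \cite{gao}, which we discuss in Section~\ref{sec:related}.

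\subsection{The Role of the Prior}

The optimal field is a weighted average over target points, and its dependence on position enters through the weights. A Gaussian prior makes these weights positive and continuous, whatever the shape of the target. This observation is the whole disproof (Theorem 1). For the pair \eqref{eq:pair}, the average is an affine function plus one hyperbolic tangent (Theorem 2).

\subsection{Steepness vs.\ Discontinuity}

Part of the intuition in \cite{sha} is correct: splitting one mode into two imposes a cost on the velocity field, regardless of the training loss. Little mass may end between the modes, so the flow must stretch some region greatly. This forces the field to be steep, but does not force a jump. Theorem 3 gives the exact amount of stretching required and shows that flow matching uses no more.

\section{Theoretical Analysis}

\subsection{Problem Setup}

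Let $\sigma_0>0$, and let $X_0\sim\N(0,\sigma_0^2I)$ and $X_1\sim p_1$ be independent. For now, $p_1$ is any distribution with finite second moment. Put $X_t=(1-t)X_0+tX_1$. The conditional path and conditional velocity are
\begin{equation}
p_t(x\mid x_1)=\N\big(x\mid tx_1,(1-t)^2\sigma_0^2I\big),\qquad
u_t(x\mid x_1)=\frac{x_1-x}{1-t}.
\end{equation}
This is the setting of \cite{sha}, where the conditional path is displayed with $\sigma_0=1$ and the marginal with general $\sigma_0$. Our results hold for all $\sigma_0>0$, so they cover either convention.

Since $u_t(X_t\mid X_1)=X_1-X_0$, the flow matching objective is the time average of
\begin{equation}
\mathcal L_t(w)=\E\|w(X_t)-(X_1-X_0)\|^2 .
\end{equation}

\subsection{The Optimal Field}

As in \cite{sha}, let $v_t^*(x)$ be the posterior mean of $u_t(x\mid X_1)$ given $X_t=x$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
v_t^*(x)=\frac1{1-t}\left(
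\frac{\int y\,K_t(x-ty)\,p_1(dy)}{\int K_t(x-ty)\,p_1(dy)}-x\right),
\qquad K_t(z)=\exp\left(-\frac{\|z\|^2}{2(1-t)^2\sigma_0^2}\right).
\end{equation}

\medskip\noindent
\textbf{Theorem 1 (Spatial Continuity for Every Target).}
For every $t\in(0,1)$, the field $v_t^*$ is continuous on $\R^d$. It minimizes $\mathcal L_t$, and every minimizer equals it Lebesgue-almost everywhere. In particular, the Claim is false.

\begin{proof}
The kernel $K_t$ is continuous and $0<K_t\le1$. Both integrals in \eqref{eq:bayes} are therefore continuous in $x$ by dominated convergence, and the denominator is positive. So $v_t^*$ is continuous.

Since $v_t^*(X_t)=\E[X_1-X_0\mid X_t]$, orthogonality gives
\begin{equation}\label{eq:pyth}
\mathcal L_t(w)=\mathcal L_t(v_t^*)+\E\|w(X_t)-v_t^*(X_t)\|^2 .
\end{equation}
The density of $X_t$ is everywhere positive, so the last term vanishes exactly when $w=v_t^*$ almost everywhere.
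\end{proof}

\noindent
\textbf{Remark (Null Sets).}
A minimizer can be made discontinuous by redefining it on a null set, even when the target is unimodal. This does not produce the jump asserted in \cite{sha}. Given any hyperplane, Fubini's theorem shows that a minimizer agrees with $v_t^*$ at almost every point of almost every normal line. On each such line, its two one-sided limits at the hyperplane are equal whenever they exist.

\subsection{The Bimodal Case}

From now on $p_1$ is the mixture in \eqref{eq:pair}, with $\sigma_1>0$ and $\mu_1\ne\mu_2$. No separation assumption is needed. Write
\[
c=\frac{\mu_1+\mu_2}{2},\qquad m=\frac{\mu_1-\mu_2}{2},\qquad a=\|m\|,\qquad n=\frac ma,
\]
and, with a dot denoting the time derivative,
\[
s_t=\sqrt{(1-t)^2\sigma_0^2+t^2\sigma_1^2},\qquad
k_t=\frac{\dot s_t}{s_t}=\frac{t\sigma_1^2-(1-t)\sigma_0^2}{s_t^2},\qquad
b_t=1-tk_t=\frac{(1-t)\sigma_0^2}{s_t^2}.
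\]
The decision boundary is $H_t=\{x:\langle m,x-tc\rangle=0\}$. In the symmetric case $c=0$, it is the hyperplane of the Claim. The next formula is known \cite{albergo,chen,mei}; we derive it for completeness.

\medskip\noindent
\textbf{Theorem 2 (Closed Form of the Optimal Field).}
For $t\in(0,1)$ and $x\in\R^d$,
\begin{equation}\label{eq:closed}
v_t^*(x)=k_tx+b_t\big(c+m\tanh\xi_t(x)\big),\qquad
\xi_t(x)=\frac{t\langle m,x-tc\rangle}{s_t^2}.
\end{equation}
The right-hand side is real-analytic in $(t,x)$ on $[0,1]\times\R^d$, and we use it to define $v_0^*$ and $v_1^*$.

\begin{proof}
Write $X_1=M+Z$, where $M$ is uniform on $\{\mu_1,\mu_2\}$, $Z\sim\N(0,\sigma_1^2I)$, and $M,Z,X_0$ are independent. The pair $(Z-X_0,\,X_t-tM)$ is centered Gaussian and independent of $M$. Its second entry has covariance $s_t^2I$, and the cross-covariance is $k_ts_t^2I$. Hence
\begin{equation}\label{eq:component}
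\E[X_1-X_0\mid X_t,M]=M+k_t(X_t-tM)=k_tX_t+b_tM .
\end{equation}
Given $M$, the law of $X_t$ is $\N(tM,s_t^2I)$. Thus $\alpha(x,t)=\Pr(M=\mu_1\mid X_t=x)$ satisfies
\begin{equation}\label{eq:odds}
\frac{\alpha}{1-\alpha}
=\exp\left(\frac{\|x-t\mu_2\|^2-\|x-t\mu_1\|^2}{2s_t^2}\right)=e^{2\xi_t(x)} .
\end{equation}
It follows that $\E[M\mid X_t=x]=c+(2\alpha-1)m=c+m\tanh\xi_t(x)$. Averaging \eqref{eq:component} over $M$ given $X_t$ proves \eqref{eq:closed} almost everywhere, and hence everywhere because both sides are continuous. Analyticity holds because $s_t$ never vanishes.
\end{proof}

\noindent
\textbf{Remark (The Incorrect Step).}
The proof in \cite{sha} asserts that, for $x\in H_t$, the probability $\alpha(x+\epsilon n,t)$ tends to $1$ as $\epsilon\downarrow0$ and to $0$ as $\epsilon\uparrow0$. By \eqref{eq:odds},
\[
\alpha(x+\epsilon n,t)=\frac{1}{1+\exp(-2ta\epsilon/s_t^2)},
\]
so both limits are $1/2$.

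The asserted limits describe a different field, obtained by replacing $\tanh$ with $\sgn$ in \eqref{eq:closed}. That field follows the more probable component, and it does jump by $b_t(\mu_1-\mu_2)$ across $H_t$ for every $t\in(0,1)$. However, it is not optimal: by \eqref{eq:pyth}, its excess loss is $a^2b_t^2\,\E(1-|\tanh\xi_t(X_t)|)^2>0$. Moreover, $b_t\to0$ as $t\to1$, so even this jump does not diverge in the way stated in \cite{sha}.

\subsection{Consequences for Neural Network Approximation}

\noindent
\textbf{Corollary 1 (Exact Representation).}
At each fixed time, $v_t^*$ is represented exactly by a network with one $\tanh$ unit and an affine skip connection. The positive lower bound on the approximation error asserted for all continuous approximators in \cite[Corollary 1]{sha} is therefore false.

\begin{proof}
Formula \eqref{eq:closed} is such a network, and its error is zero.
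\end{proof}

\subsection{The Cost of Splitting a Mode}

Define the \emph{expansion rate}, or one-sided Lipschitz constant, of a field $w$ by
\[
\lambda(w)=\sup_{x\ne y}\frac{\langle w(x)-w(y),x-y\rangle}{\|x-y\|^2}.
\]
We have $|\lambda(w)|\le\Lip(w)$. If $w$ is $C^1$ with symmetric Jacobian, then $\lambda(w)$ is the supremum over $x$ of the largest eigenvalue of $Dw(x)$.

Call a measurable time-dependent field $v$ \emph{admissible} if $\int_0^1(\|v_t(0)\|+\Lip(v_t))\,dt<\infty$ and the time-one map of $\dot x_t=v_t(x_t)$ sends $p_0$ to $p_1$. The integrability condition is the usual one ensuring that solutions exist on $[0,1]$ and are unique.

\medskip\noindent
\textbf{Theorem 3 (Minimal Expansion Under Mode Splitting).}
Every admissible field $v$ satisfies
\begin{equation}\label{eq:sharp}
\int_0^1\lambda(v_t)\,dt\ \ge\ \frac{\|\mu_1-\mu_2\|^2}{8\sigma_1^2}+\log\frac{\sigma_1}{\sigma_0}.
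\end{equation}
The field $v^*$ is admissible and attains equality. For each $t\in(0,1)$, the largest eigenvalue of $Dv_t^*(x)$ is maximized exactly on $H_t$.

\begin{proof}
\emph{The lower bound.} Any two trajectories satisfy $\frac{d}{dt}\|x_t-y_t\|^2\le2\lambda(v_t)\|x_t-y_t\|^2$ for almost every $t$. The time-one map $T$ is therefore $L$-Lipschitz, where $L=\exp\int_0^1\lambda(v_t)\,dt$.

Let $X,Y$ be independent with law $p_0$, and put $f(x)=\langle n,T(x)-c\rangle$. Then $f(X)$ has the even, continuous density $q=\frac12\N(a,\sigma_1^2)+\frac12\N(-a,\sigma_1^2)$. For $\epsilon>0$, let $h=\max(-1,\min(1,f/\epsilon))$. This function is Lipschitz, hence differentiable almost everywhere, and $\|\nabla h\|\le(L/\epsilon)\mathbf 1_{\{|f|\le\epsilon\}}$ wherever the gradient exists.

Following Maurey and Pisier \cite{pisier}, join $X$ to $Y$ by the arc $U_\theta=X\cos\theta+Y\sin\theta$, $0\le\theta\le\pi/2$. For each $\theta$, the position $U_\theta$ and the velocity $U_\theta'$ are independent with law $p_0$. The function $\theta\mapsto h(U_\theta)$ is Lipschitz, and by Fubini's theorem the chain rule almost surely applies at almost every $\theta$. Since $\E|\langle g,Y\rangle|=\sigma_0\sqrt{2/\pi}\,\|g\|$ for any fixed vector $g$,
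\begin{align*}
\E|h(X)-h(Y)|
&\le\int_0^{\pi/2}\E|\langle\nabla h(U_\theta),U_\theta'\rangle|\,d\theta\\
&=\sigma_0\sqrt{\frac\pi2}\;\E\|\nabla h(X)\|
\ \le\ \sigma_0\sqrt{\frac\pi2}\;\frac L\epsilon\int_{-\epsilon}^{\epsilon}q(z)\,dz .
\end{align*}
As $\epsilon\downarrow0$, the left side tends to $\E|\sgn f(X)-\sgn f(Y)|=1$. Therefore
\[
1\le\sigma_0\sqrt{2\pi}\,L\,q(0)=L\,\frac{\sigma_0}{\sigma_1}\,e^{-a^2/(2\sigma_1^2)},
\]
and taking logarithms gives \eqref{eq:sharp}.

\smallskip
\emph{Equality.} Put $r_t=at/s_t$, so that $\dot r_t=ab_t/s_t\ge0$. Differentiating \eqref{eq:closed} gives
\begin{equation}\label{eq:jac}
Dv_t^*(x)=k_tI+r_t\dot r_t\sech^2\!\big(\xi_t(x)\big)\,nn^{\top}.
\end{equation}
For $0<t<1$ we have $r_t\dot r_t>0$, so the largest eigenvalue is maximized exactly where $\xi_t=0$, that is, on $H_t$. Thus
\[
\lambda(v_t^*)=k_t+r_t\dot r_t=\frac{d}{dt}\Big(\log s_t+\frac{r_t^2}{2}\Big).
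\]
Since $s_0=\sigma_0$, $s_1=\sigma_1$, $r_0=0$ and $r_1=a/\sigma_1$, the integral is the right side of \eqref{eq:sharp}.

\smallskip
\emph{Admissibility.} By \eqref{eq:closed} and \eqref{eq:jac}, both $\|v_t^*(0)\|$ and $\Lip(v_t^*)$ are bounded on $[0,1]$. The transport property is standard \cite{lipman}, and here it can be checked directly. Write a trajectory as $x_t=tc+s_t(z_tn+y_t)$ with $y_t\perp n$. The equation $\dot x_t=v_t^*(x_t)$ becomes
\[
\dot y_t=0,\qquad \dot z_t=\dot r_t\tanh(r_tz_t).
\]
Let $\Phi$ be the standard normal distribution function, and set $F_r(z)=\frac12\Phi(z-r)+\frac12\Phi(z+r)$. Then $\partial_rF_r(z)=-\tanh(rz)\,\partial_zF_r(z)$, so $F_{r_t}(z_t)$ is constant. With $x^\perp=x-\langle n,x\rangle n$, the time-one map is therefore
\begin{equation}\label{eq:map}
T^*(x)=c+\sigma_1F_{a/\sigma_1}^{-1}\!\left(\Phi\Big(\frac{\langle n,x\rangle}{\sigma_0}\Big)\right)n+\frac{\sigma_1}{\sigma_0}x^\perp .
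\end{equation}
Under $p_0$, the variable $\Phi(\langle n,x\rangle/\sigma_0)$ is uniform on $(0,1)$ and independent of $x^\perp$. Hence $T^*$ sends $p_0$ to $p_1$.
\end{proof}

\noindent
\textbf{Remark (The Two Terms).}
The logarithm in \eqref{eq:sharp} is the total expansion of the dilation from width $\sigma_0$ to width $\sigma_1$. The other term is the additional cost of splitting the mode. It exceeds $2$ under the separation assumption of the Claim, and it is finite for every separation.

\section{A Worked Example}

The experiment in \cite{sha} uses $d=2$, $\sigma_0=1$, $\sigma_1=1/2$ and means $\pm3e_1$. At $t=1/2$, Theorem 2 gives
\begin{equation}
v_{1/2}^*(x)=-\frac65\,x+\frac{24}5\tanh\Big(\frac{24}5\langle e_1,x\rangle\Big)e_1 .
\end{equation}
Since $\|\mu_1-\mu_2\|=6>4$, this is an explicit counterexample to the Claim. Table~\ref{tab:layer} describes the transition at several times. It is narrow enough to resemble a jump on a plot, but its slope is finite and its height vanishes at $t=1$. By Theorem 3, the total expansion is $18-\log2$.

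\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$t$ & $0.3$ & $0.5$ & $0.7$ & $0.9$ & $1$\\ \hline
Height $2ab_t$ & $8.20$ & $9.60$ & $8.47$ & $2.82$ & $0$\\
Length scale $s_t^2/(at)$ & $0.569$ & $0.208$ & $0.101$ & $0.079$ & $0.083$\\
Normal slope $\lambda(v_t^*)$ on $H_t$ & $5.98$ & $21.84$ & $41.27$ & $18.53$ & $1$
\end{tabular}
\caption{\textbf{The transition layer of the optimal field.} Entries are rounded values of the exact formulas. No network was trained.}
\label{tab:layer}
\end{table}

\section{Discussion and Alternative Settings}

\subsection{Where Jumps Do Occur}

\textbf{Point masses at the final time:} Taking $\sigma_1=0$ does not rescue the Claim, since Theorem 1 still applies. Formula \eqref{eq:closed} also remains valid for $t<1$, with $b_t=-k_t=1/(1-t)$. A jump appears only in the limit
\[
\lim_{t\uparrow1}\,(1-t)v_t^*(x)=c+m\sgn\langle m,x-c\rangle-x .
\]
This is the two-point case of the nearest-point limit studied by Biccari et al.~\cite{biccari} and in the work they cite.

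\medskip\noindent
\textbf{Non-Gaussian priors:} Jumps at intermediate times can occur when the prior density is not positive and continuous. Bo\"it\'e et al.~\cite[Example B.3]{boite} give an example with a piecewise constant prior density on two disjoint intervals.

\subsection{Related Work}\label{sec:related}

We know of no earlier note pointing out the error in \cite{sha}, but the regularity that contradicts it is not new. Gao, Huang and Jiao \cite{gao} prove that the velocity is spatially Lipschitz for several classes of targets. These include Gaussian convolutions of compactly supported measures, and hence \eqref{eq:pair}. Closed forms for Gaussian mixtures appear in Albergo, Boffi and Vanden-Eijnden \cite{albergo} and in Mei et al.~\cite[Proposition 24]{mei}. Chen, Vanden-Eijnden and Xu \cite{chen} use the hyperbolic tangent form to design interpolation schedules.

The closest predecessor of Theorem 3 is due to Salmona et al.~\cite[Section 3.1]{salmona}. Using the Gaussian isoperimetric inequality, they show that any map sending a standard Gaussian to $p_1$ has Lipschitz constant at least $\sigma_1\exp(\|\mu_1-\mu_2\|^2/(8\sigma_1^2))$. Together with Gr\"onwall's inequality, this gives \eqref{eq:sharp}. They also treat unequal weights, and Tam et al.~\cite{tam} give localized bounds. For the equal weights considered in \cite{sha}, only sets of measure one half matter, and there the rotation argument already gives the sharp constant. That argument and its use in isoperimetry are classical \cite{pisier,bobkov}.

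Upper bounds for flow maps onto Gaussian mixtures, obtained by integrating the largest eigenvalue of the velocity Jacobian, appear in Mikulincer and Shenfeld \cite{mikulincer}, Dai et al.~\cite{dai} and \cite{gao}. Our equality computation is an instance of that method. Theorem 3 should thus be read as a short, self-contained proof that these two lines of work meet exactly for the pair \eqref{eq:pair}.

Finally, the topological obstruction of Cornish et al.~\cite{cornish}, cited as motivation in \cite{sha}, concerns distributions whose supports are not homeomorphic. It does not apply here, since both distributions in \eqref{eq:pair} have support $\R^d$.

\subsection{Optimal Transport Couplings}

Sha also suggests that a discontinuity may remain when $X_0$ and $X_1$ are coupled by optimal transport, as in \cite{tong}. For the exact quadratic-cost coupling of \eqref{eq:pair}, there is none. Brenier's theorem \cite{brenier} states that, for distributions with densities and finite second moments, a gradient of a convex function sending one to the other induces the unique optimal coupling.

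In an orthonormal basis containing $n$, the map $T^*$ in \eqref{eq:map} acts on each coordinate by a smooth bijection of $\R$ with positive derivative. It is therefore the gradient of a convex function, and so it is the optimal map. Each $T_t=(1-t)\,\mathrm{id}+tT^*$ has the same coordinatewise form and is a smooth diffeomorphism. The resulting velocity field $(T^*-\mathrm{id})\circ T_t^{-1}$ is smooth for every $t\in[0,1]$.

\section{Conclusion}

The discontinuity theorem of \cite{sha} and its approximation corollary are false. With a Gaussian prior and independent endpoints, the optimal field is continuous at every intermediate time, and for a mixture of two Gaussians it is real-analytic. What mode splitting does force is the finite expansion \eqref{eq:sharp}. Flow matching attains this minimum, and expands fastest on the decision boundary identified in \cite{sha}.

\subsection{Future Directions}

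\textbf{General Mixtures:} The proof of Theorem 3 uses two components of equal weight and equal variance. We have not determined how far flow matching is from the minimal expansion for other mixtures.

\medskip\noindent
\textbf{Trained Networks:} Corollary 1 concerns representation only. A narrow transition in a region of low density may still be hard to learn from samples, and our results do not address that question.

\end{document}
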